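# Stagnation and cutoff of the conjugate gradient algorithm in variational data assimilation with smooth observation errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational data assimilation usually stops its minimisation after a fixed number of iterations, so the quality of an analysis depends on the error of an unconverged iterate. Goux et al. (2022) studied a periodic one-dimensional system whose background- and observation-error correlations are diffusion operators of orders $M_{\rm b}$ and $M_{\rm o}$. In an experiment with $M_{\rm o}>M_{\rm b}$, the $\mathbf B$-preconditioned conjugate gradient algorithm initially left the analysis almost as inaccurate as the background. We ask how long this plateau lasts and how it ends.

We work in exact arithmetic, with correctly specified Gaussian errors, fixed covariance parameters and $m$ equally spaced observations, refining the model and observation grids together. If $M_{\rm o}>M_{\rm b}$, any fixed fraction of the optimal variance reduction takes a number of iterations proportional to $m$. If $M_{\rm o}\ge M_{\rm b}+2$, there is a cutoff: the fraction rises from nearly zero to nearly one within $O(\log m)$ iterations. If, moreover, every grid point is observed, it stays near zero until the last $O(1)$ iterations before iteration $\lfloor m/2\rfloor+1$, by which the algorithm terminates. For fully observed grids with $M_{\rm o}>M_{\rm b}$ and $L_{\rm o}^2M_{\rm o}\ge L_{\rm b}^2M_{\rm b}$, where $L_{\rm o}$ and $L_{\rm b}$ are the length-scales, we determine the fraction at every iteration up to constant factors. We also give an example with $M_{\rm o}=M_{\rm b}$ in which the condition number tends to 3, yet intermediate iterates are arbitrarily less accurate than the background.

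## 1 Introduction

Variational data assimilation combines a background state with observations by minimising a weighted least-squares cost function. The weights are the inverses of the background- and observation-error covariance matrices, $\mathbf B$ and $\mathbf R$. The standard solver is the conjugate gradient (CG) algorithm preconditioned by $\mathbf B$ (B-PCG), stopped when the available computing time runs out. An accurate $\mathbf R$ is therefore useful only if B-PCG can exploit it in time.

This issue has mostly been studied through the condition number of the Hessian matrix (Haben et al., 2011; Tabeart et al., 2020). Goux et al. (2022) computed the spectrum of the preconditioned Hessian for diffusion-modelled covariances on a circle, and found it very sensitive to the relative smoothness of the two errors. Goux et al. (2025) examined the consequences in an ocean model. The first of these studies also monitored the distance of each iterate from the true state. With $(M_{\rm o},M_{\rm b})=(10,8)$ and the correct $\mathbf R$, this distance hardly decreased for about 50 iterations. A condition number bound cannot establish such a plateau, since it only bounds the error from above.

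Finer descriptions of CG exist. The potential theory of Beckermann and Kuijlaars (2001) gives asymptotic convergence factors, and Beckermann and Helart (2017) derived upper bounds for individual matrices from it. Such factors do not distinguish stagnation from subexponential convergence. Forsgren (2006) showed, for spectra with two well-separated groups, that the large eigenvalues are treated first. For tridiagonal matrices, Liesen and Tichý (2005) analysed the next-to-last iteration, and Rüde (2026) described delays caused by the slow propagation of boundary data. Velikanov and Yarotsky (2022) obtained tight rates for spectra that decay as a power law. In our problem the eigenvalues grow as a power law, the right-hand side is random and spatially homogeneous, and the error of interest is not the one that CG minimises.

In this article, we estimate the mean-square analysis error itself in the system of Goux et al. (2022). Its behaviour depends on
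$$s=M_{\rm o}-M_{\rm b}.$$
In exact arithmetic, with correct error statistics and fixed covariance parameters, a given relative accuracy takes $O(1)$ iterations if $s<0$, $O(\log m)$ if $s=0$, and of order $m$ if $s\ge1$. For $s\ge2$, nearly all of the improvement occurs within $O(\log m)$ consecutive iterations, or $O(1)$ if every grid point is observed. To our knowledge, this cutoff has not been established before.

The proofs use two known ideas. One is to control CG through the slope of its residual polynomial at the origin (Nemirovskii, 1986; Hanke, 1995; Hucker and Reiß, 2024). The other is to obtain lower bounds by Lagrange interpolation at a subset of the eigenvalues (Greenbaum, 1979). The new step is to construct a subset that omits only about $j$ eigenvalues, yet forces the slope to be $O(j^{2-2s})$ uniformly in $m$.

Section 2 sets out the problem and expresses the analysis error in terms of residual polynomials. Section 3 presents the results, including a preconditioner that removes the plateau. Section 4 gives a summary and conclusions. The longer proofs are in Appendices A–D.

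## 2 The weighted least-squares problem

### 2.1 Problem formulation

We measure lengths in units of the radius of the circular domain. The model grid has $n=\zeta m$ points, where $\zeta\ge1$ is an integer and $m\ge2$, and $\mathbf H$ selects every $\zeta$-th point. The grid sizes are $h_{\rm b}=2\pi/n$ and $h_{\rm o}=2\pi/m$. With $\boldsymbol\Delta_h$ the periodic three-point Laplacian,
$$\mathbf B=\frac{\sigma_{\rm b}^2\nu_{\rm b}L_{\rm b}}{h_{\rm b}}(\mathbf I-L_{\rm b}^2\boldsymbol\Delta_{h_{\rm b}})^{-M_{\rm b}},\qquad \mathbf R=\frac{\sigma_{\rm o}^2\nu_{\rm o}L_{\rm o}}{h_{\rm o}}(\mathbf I-L_{\rm o}^2\boldsymbol\Delta_{h_{\rm o}})^{-M_{\rm o}}.$$
The orders $M$ are positive integers, and $\nu=2^{2M-1}[(M-1)!]^2/(2M-2)!$ is a normalisation factor. The background and observation errors are independent centred Gaussian vectors with these covariances. The innovation is thus $\mathbf d\sim N(\mathbf 0,\mathbf{HBH}^{\mathsf T}+\mathbf R)$.

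Write $\mathbf B=\mathbf{UU}^{\mathsf T}$. B-PCG applies CG, starting from zero, to
$$\mathbf{Sv}=\mathbf U^{\mathsf T}\mathbf H^{\mathsf T}\mathbf R^{-1}\mathbf d,\qquad \mathbf S=\mathbf I+\mathbf U^{\mathsf T}\mathbf H^{\mathsf T}\mathbf R^{-1}\mathbf{HU}.$$
The increment at iteration $\ell$ is $\delta\mathbf x_\ell=\mathbf{Uv}^{(\ell)}$. If $\mathbf x_{\rm b}$ is the background and $\mathbf x_{\rm t}$ the true state, the analysis-error variance is
$$(\sigma_{\rm a}^{(\ell)})^2=\tfrac1n\,\mathbb E\|\mathbf x_{\rm b}+\delta\mathbf x_\ell-\mathbf x_{\rm t}\|^2.$$
Let $\sigma_{\rm a}^{\rm opt}$ be the value of $\sigma_{\rm a}^{(\ell)}$ at convergence. We study the fraction of the optimal variance reduction achieved after $\ell$ iterations,
$$G_\ell=\frac{(\sigma_{\rm a}^{(0)})^2-(\sigma_{\rm a}^{(\ell)})^2}{(\sigma_{\rm a}^{(0)})^2-(\sigma_{\rm a}^{\rm opt})^2}\le1.$$

All statements concern exact arithmetic. The positive constants $c,C$ may change from line to line. They depend only on $\zeta$ and the covariance parameters, never on $m$ or $\ell$. We write $a\asymp b$ for $cb\le a\le Cb$.

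### 2.2 Spectral representation of the analysis error

Set $K=\lfloor m/2\rfloor$, $N=K+1$ and
$$x_p(k)=\frac{p^2}{\pi^2}\sin^2\frac{\pi k}{p},\qquad f(k)=[1+L_{\rm b}^2x_n(k)]^{-M_{\rm b}},\qquad \alpha=\frac{\sigma_{\rm b}^2\nu_{\rm b}L_{\rm b}}{\sigma_{\rm o}^2\nu_{\rm o}L_{\rm o}}.$$
For $0\le k\le K$, define
$$\mu_k=\alpha[1+L_{\rm o}^2x_m(k)]^{M_{\rm o}}\sum_{r=0}^{\zeta-1}f(k+rm),\qquad\lambda_k=1+\mu_k,\tag{1}$$
$$\gamma_k=\frac{\sigma_{\rm b}^2\nu_{\rm b}L_{\rm b}}{2\pi}\,\frac{\mu_k}{\lambda_k}\,\frac{\sum_rf(k+rm)^2}{\sum_rf(k+rm)}.$$
The $\lambda_k$ are the eigenvalues of $\mathbf S$ other than 1 (Goux et al., 2022, Theorem 3).

We have $(2k/\pi)^2\le x_p(k)\le k^2$ for $0\le k\le p/2$, and $f(k)$ is the largest of the $f(k+rm)$. Hence
$$\mu_k\asymp(1+k)^{2s},\qquad\gamma_k\le C\mu_k,\qquad\sum_k\gamma_k\asymp1,\tag{2}$$
and, if $s\ge0$,
$$\lambda_k\asymp(1+k)^{2s},\qquad\gamma_k\asymp(1+k)^{-2M_{\rm b}}.\tag{3}$$

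**Lemma 1.** *There are independent chi-squared variables $\xi_0,\dots,\xi_K$, each with one or two degrees of freedom, such that*
$$(\sigma_{\rm a}^{(\ell)})^2-(\sigma_{\rm a}^{\rm opt})^2=\mathbb E\sum_k\gamma_k\xi_k\,p_\ell(\lambda_k)^2.\tag{4}$$
*Here $p_\ell$ minimises $\mathcal E(p)=\sum_k\mu_k\xi_k\,p(\lambda_k)^2$ over polynomials of degree at most $\ell$ with $p(0)=1$. Only $\xi_0$ and $\xi_K$ can have one degree of freedom.*

*Proof.* The error of the converged analysis is centred and independent of $\mathbf d$. Therefore any increment $\delta\mathbf x$ that is a function of $\mathbf d$ has error variance
$$(\sigma_{\rm a}^{\rm opt})^2+\tfrac1n\mathbb E\|\delta\mathbf x-\delta\mathbf x^*\|^2,\tag{5}$$
where $\delta\mathbf x^*$ is the converged increment.

Let $\mathbf d_k$ be the projection of $\mathbf d$ on the real Fourier modes of wavenumber $k$. For a symmetric circulant matrix $\mathbf C$, the matrix $\mathbf{HCH}^{\mathsf T}$ is circulant, and its eigenvalue at wavenumber $k$ is the mean of those of $\mathbf C$ at the wavenumbers $k+rm$ (Goux et al., 2022, Lemma 1). Let $b_k$ and $r_k$ be the eigenvalues of $\mathbf{HBH}^{\mathsf T}$ and $\mathbf R$, so that $\mu_k=b_k/r_k$. Put
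$$\xi_k=\frac{\|\mathbf d_k\|^2}{b_k+r_k},\qquad\mathbf v_k=\frac{\mathbf U^{\mathsf T}\mathbf H^{\mathsf T}\mathbf d_k}{b_k+r_k}.$$
The exact solution is $\sum_k\mathbf v_k$, and $\mathbf{Sv}_k=\lambda_k\mathbf v_k$. Taking $\mathbf C=\mathbf B$ shows that the $\mathbf v_k$ are orthogonal, with $\mathbf v_k^{\mathsf T}\mathbf{Sv}_k=\mu_k\xi_k$. Taking $\mathbf C=\mathbf B^2$ shows that the $\mathbf{Uv}_k$ are orthogonal, with $\|\mathbf{Uv}_k\|^2=n\gamma_k\xi_k$. The CG error is $\sum_kp_\ell(\lambda_k)\mathbf v_k$, and CG minimises its $\mathbf S$-norm. Equation (5) now gives (4). ∎

### 2.3 Residual polynomials

Let $N'\le N$ be the number of distinct $\lambda_k$. For $1\le\ell\le N'$, the polynomial $p_\ell$ has degree $\ell$ and is orthogonal to polynomials of lower degree for the weights $\mu_k\xi_k\lambda_k$. For $\ell>N'$, we take $p_\ell=p_{N'}$. In particular, $G_N=1$.

The zeros $\theta_1<\theta_2<\cdots$ of $p_\ell$ lie in $[\min\lambda_k,\max\lambda_k]$. If $\ell<N'$, some $\lambda_k$ lies strictly between any two consecutive zeros (Szegő, 1975, Sections 3.3 and 3.41). We set
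$$\tau_\ell=-p_\ell'(0)=\sum_i\theta_i^{-1}.$$

The next lemma is classical for constant weights $\psi_k$ (Nemirovskii, 1986; see Hucker and Reiß, 2024, Proposition 4.6 and Lemma 4.7). We include the short proof of the weighted form.

**Lemma 2.** *Let $\ell\ge1$, $p=p_\ell$ and $\tau=\tau_\ell$.*

*(a) If $0\le\tau\lambda\le1$, then $p(\lambda)\ge1-\tau\lambda$. Hence $1-p(\lambda)^2\le\min(1,2\tau\lambda)$ for all $\lambda\ge0$.*

*(b) Suppose that $\psi_k\ge\psi_{k'}\ge0$ whenever $\lambda_k<\lambda_{k'}$, and that all $\psi_k$ are non-negative. Then*
$$\sum_k\psi_k\mu_k\xi_k\,p(\lambda_k)^2\le\sum_k\psi_k\mu_k\xi_k\,e^{-\tau\lambda_k}.$$

*Proof.* Part (a) follows from $\prod(1-a_i)\ge1-\sum a_i$ for $a_i\in[0,1]$.

For (b), let $a_k=\mu_k\xi_kp(\lambda_k)^2$ and omit the indices with $\lambda_k=\theta_1$. Orthogonality to $p(\lambda)/(\theta_1-\lambda)$ gives $\sum a_k\lambda_k/(\theta_1-\lambda_k)=0$. The positive terms in this sum carry larger weights $\psi_k$ than the negative terms, so $\sum\psi_ka_k\lambda_k/(\theta_1-\lambda_k)\ge0$. Consequently,
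$$\sum\psi_ka_k\le\sum\psi_ka_k\frac{\theta_1}{\theta_1-\lambda_k}.$$
The terms with $\lambda_k>\theta_1$ are non-positive. For $\lambda<\theta_1$, we have $p(\lambda)^2\theta_1/(\theta_1-\lambda)\le p(\lambda)\le e^{-\tau\lambda}$. ∎

For $s\ge1$, define
$$\beta=\min\Big\{1,\frac{2M_{\rm b}-1}{2s}\Big\}.$$
The integers $2M_{\rm b}-1$ and $2s$ have different parity, so they are never equal. Splitting the sum below at $1+k=\delta^{-1/(2s)}$ and using (3) gives
$$\sum_k\gamma_k\min(1,\delta\lambda_k)\asymp\delta^\beta\qquad(N^{-2s}\le\delta\le1).\tag{6}$$
The upper bound holds for all $0<\delta\le1$.

**Lemma 3.** *Let $s\ge1$ and $0<\delta\le1$. If an event $\mathcal A$ satisfies $\|\tau_\ell1_{\mathcal A}\|_{L^{6/5}}\le C\delta$, then*
$$G_\ell\le C\delta^\beta+C\,\mathbb P(\mathcal A^c)^{1/2}.$$

*Proof.* By (2), (4) and Lemma 2(a), $G_\ell\le C\,\mathbb E\sum_k\gamma_k\xi_k\min(1,2\tau_\ell\lambda_k)$. By Hölder's inequality, the contribution of $\mathcal A$ to the $k$-th term is at most $C\gamma_k\min(1,\delta\lambda_k)$. We sum these contributions with (6), and use the Cauchy–Schwarz inequality on $\mathcal A^c$. ∎

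## 3 The analysis error before convergence

### 3.1 Observation errors smoother than background errors

We begin with the case of an observation at every grid point.

**Theorem 1.** *Let $\zeta=1$ and $s\ge1$. For $1\le\ell<N$, put*
$$\delta_\ell=\Big(\frac{\ell}{N}\Big)^2\frac1{(N-\ell)^{2s-2}}.$$
*Then $G_\ell\le C\delta_\ell^{\,\beta}$. If also $L_{\rm o}^2M_{\rm o}\ge L_{\rm b}^2M_{\rm b}$, then $G_\ell\asymp\delta_\ell^{\,\beta}$.*

*Proof.* See Appendix B. ∎

Under the length-scale condition, the case $s=1$ gives $G_\ell\asymp(\ell/N)^{2\beta}$, so the improvement builds up gradually. For $s\ge2$, and for any length-scales,
$$G_{N-j}\le Cj^{-(2s-2)\beta}\qquad\text{while}\qquad G_N=1.$$
This bound does not involve $m$. For the orders $(M_{\rm o},M_{\rm b})=(10,8)$, stopping $j$ iterations before iteration $N$ delivers at most a fraction $C/j^2$ of the benefit of the observations, however many iterations have already been performed.

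When $\zeta\ge2$, aliasing can make the sequence $\lambda_k$ non-monotone, and eigenvalues from different wavenumbers can be arbitrarily close. The next theorem needs no assumption on their separation.

**Theorem 2.** *Let $\zeta\ge1$ and $s\ge1$. There is a constant $c_0>0$ with the following properties.*

*(a) For $1\le\ell\le c_0m$, we have $G_\ell\le C(\ell^2/m^{2s})^\beta$.*

*(b) If $s\ge2$ and $m$ is sufficiently large, there is a deterministic integer $\ell_*\in[c_0m,N]$ such that*
$$G_\ell\ge1-\frac Cm\quad(\ell\ge\ell_*),\qquad G_{\ell_*-t}\le C\Big(\frac{\log m}{t}\Big)^{(2s-2)\beta}\quad(1\le t\le\ell_*).$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $s\ge1$ and $0<\epsilon<1$, and let $\ell_\epsilon$ be the first iteration with $G_\ell\ge\epsilon$. There are constants $c_\epsilon,C_\epsilon>0$ such that, for sufficiently large $m$:*

1. *$c_\epsilon m\le\ell_\epsilon\le N$;*
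2. *if $s\ge2$, then $\ell_*-C_\epsilon\log m\le\ell_\epsilon\le\ell_*$;*
3. *if $s\ge2$ and $\zeta=1$, then $N-C_\epsilon\le\ell_\epsilon\le N$.*

*Proof.* Combine $G_N=1$ with Theorem 2(a), Theorem 2(b) and Theorem 1, respectively. ∎

The condition number gives none of this information. By (3), $\kappa(\mathbf S)^{1/2}\asymp m^s$, which for $s\ge2$ far exceeds the total number of iterations. Theorem 2(a) also shows that, with a fixed iteration budget, refining the system drives any variance reduction to zero, even though the error statistics are known exactly.

### 3.2 Observation errors no smoother than background errors

For $s\le0$, the condition number is bounded and convergence is fast. This does not by itself make an early iterate safe to use.

**Theorem 3.** *(a) There is a constant $\omega<1$ such that $1-G_\ell\le C\omega^\ell$ if $s<0$, and $1-G_\ell\le Cm\,\omega^\ell$ if $s=0$.*

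*(b) Let $M_{\rm o}=M_{\rm b}=M\ge2$ and $\zeta\ge2$. Put $\alpha_\infty=\alpha(L_{\rm o}/L_{\rm b})^{2M}$ and assume that $\alpha>1+2\alpha_\infty$. Then $\kappa(\mathbf S)\to1+\alpha$ as $m\to\infty$, and for every fixed $\ell$,*
$$\liminf_{m\to\infty}\frac{\sigma_{\rm a}^{(\ell)}}{\sigma_{\rm a}^{(0)}}\ge c\Big(\frac{\alpha-\alpha_\infty}{1+\alpha_\infty}\Big)^{\ell}.$$

*Proof.* See Appendix D. ∎

For example, take $M=2$, $\zeta=2$, $\sigma_{\rm o}=\sigma_{\rm b}$ and $L_{\rm b}=2L_{\rm o}$. Then $\alpha=2$ and $\alpha_\infty=1/8$. The condition number tends to 3, but the limiting error ratio is at least $c(5/3)^\ell$.

The reason is that the large scales form outlying eigenvalues, each carrying a share of order $1/m$ of $\mathcal E(1)$. CG initially ignores them, and its residual polynomial grows there. The delay in detecting outliers is known for the Lanczos algorithm (Garza-Vargas and Kulkarni, 2019). Here these same modes carry a fixed share of the background-error variance.

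### 3.3 Changing the preconditioner

The plateau can be removed without approximating $\mathbf R$. Let $\mathbf B_{\rm o}$ be the operator $\mathbf B$ discretised on the observation grid, with $h_{\rm b}$ replaced by $h_{\rm o}$. Goux et al. (2022) introduced it as an analytical device. Its inverse is sparse, so it can serve as a preconditioner in the usual dual formulation (Courtier, 1997).

**Theorem 4.** *Let $s\ge0$. Apply CG, preconditioned by $\mathbf B_{\rm o}$ and started from zero, to $(\mathbf{HBH}^{\mathsf T}+\mathbf R)\mathbf w=\mathbf d$, and set $\delta\mathbf x_\ell=\mathbf{BH}^{\mathsf T}\mathbf w_\ell$. These increments satisfy $1-G_\ell\le Cm\,\omega^\ell$ for a constant $\omega<1$.*

*Proof.* Let $\mathbf Q=\mathbf{HBH}^{\mathsf T}+\mathbf R$. Both $\mathbf Q$ and $\mathbf B_{\rm o}$ are circulant, with eigenvalues $\asymp m(1+k)^{-2M_{\rm b}}$. The preconditioned condition number is therefore bounded, and the error $\mathbf e_\ell$ of $\mathbf w_\ell$ satisfies
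$$\mathbb E\,\mathbf e_\ell^{\mathsf T}\mathbf{Qe}_\ell\le4\omega^\ell\,\mathbb E\,\mathbf d^{\mathsf T}\mathbf Q^{-1}\mathbf d=4m\,\omega^\ell.$$
Since $\lambda_{\max}(\mathbf B)\le Cn$, we have $n^{-1}\|\mathbf{BH}^{\mathsf T}\mathbf e_\ell\|^2\le C\,\mathbf e_\ell^{\mathsf T}\mathbf{Qe}_\ell$. Now use (5). ∎

Thus $O(\log m)$ iterations replace the order $m$ needed by B-PCG when $s\ge1$. Each iteration requires a product with $\mathbf R$ in place of one with $\mathbf R^{-1}$.

## 4 Summary and conclusions

We have studied the error of truncated B-PCG in the periodic system of Goux et al. (2022), in exact arithmetic and with correct error statistics. When observation errors are smoother than background errors, a fixed fraction of the optimal variance reduction takes a number of iterations proportional to the number of observations. When the diffusion orders differ by at least two, the plateau ends in a cutoff. On a fully observed grid, that cutoff lies within a bounded number of iterations of finite termination.

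The exponents in these results depend only on the diffusion orders. The variances and length-scales enter the upper bounds through constants, which we have not estimated. When $\zeta\ge2$, we have not located $\ell_*$ more precisely than Theorem 2 states, nor shown that the logarithmic window is necessary.

Rounding errors, irregular networks and higher dimensions are outside the present analysis. In particular, the experiment that motivated the question needed about 200 iterations although $N=126$, so it should not be compared quantitatively with exact-arithmetic results.

## References

Beckermann, B. and Helart, T. (2017). On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871.

Beckermann, B. and Kuijlaars, A. B. J. (2001). Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39.

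Courtier, P. (1997). Dual formulation of four-dimensional variational assimilation. *Q. J. R. Meteorol. Soc.*, 123.

Forsgren, A. (2006). On the behavior of the conjugate-gradient method on ill-conditioned problems. Report TRITA-MAT-2006-OS1, KTH.

Garza-Vargas, J. and Kulkarni, A. (2019). The Lanczos algorithm under few iterations: concentration and location of the output. arXiv:1904.06012.

Goux, O., Gürol, S., Weaver, A. T., Diouane, Y. and Guillet, O. (2022). Impact of correlated observation errors on the convergence of the conjugate gradient algorithm in variational data assimilation. arXiv:2212.02305.

Goux, O., Weaver, A. T., Gürol, S., Guillet, O. and Piacentini, A. (2025). On the impact of observation error correlations in data assimilation, with application to along-track altimeter data. arXiv:2503.09140.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33.

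Haben, S. A., Lawless, A. S. and Nichols, N. K. (2011). Conditioning and preconditioning of the variational data assimilation problem. *Comput. Fluids*, 46.

Hanke, M. (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

Hucker, L. and Reiß, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

Liesen, J. and Tichý, P. (2005). On the worst-case convergence of MR and CG for symmetric positive definite tridiagonal Toeplitz matrices. *Electron. Trans. Numer. Anal.*, 20.

Nemirovskii, A. S. (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26.

Rüde, U. (2026). Conjugate gradient methods are not efficient: experimental study of the locality limitation. arXiv:2601.10322.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

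Tabeart, J. M., Dance, S. L., Lawless, A. S., Nichols, N. K. and Waller, J. A. (2020). New bounds on the condition number of the Hessian of the preconditioned variational data assimilation problem. arXiv:2010.08416.

Velikanov, M. and Yarotsky, D. (2022). Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992.

## Appendix A. The slope of the residual polynomial

Throughout this appendix, $s\ge1$ and $y_k=\sqrt{\lambda_k}\asymp(1+k)^s$.

### A.1 Spacing of the eigenvalues

**Lemma 4.** *There are constants $k_1$ and $\varepsilon>0$ such that, for $k_1\le k<K_1:=\lfloor\varepsilon m\rfloor$,*
$$y_{k+1}-y_k\asymp k^{s-1}\asymp y_k^{1-1/s}.$$
*If $s\ge2$, these gaps increase with $k$.*

*Proof.* Use (1) to define $\lambda(z)$ for complex $z$. Let $k\in[k_1,\varepsilon m]$ be real and $|z-k|\le k/2$, and put $\eta=k_1^{-2}+\varepsilon^2$. Both $x_m(z)$ and $x_n(z)$ equal $z^2(1+O(\varepsilon^2))$. For $1\le r<\zeta$, we have $f(z+rm)/f(z)=O(\varepsilon^{2M_{\rm b}})$. Hence
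$$y(z):=\sqrt{\lambda(z)}=Az^s(1+O(\eta)),\qquad A^2=\alpha L_{\rm o}^{2M_{\rm o}}/L_{\rm b}^{2M_{\rm b}}.$$
Cauchy's estimates give $y'(k)=Ak^{s-1}(s+O(\eta))$ and $y''(k)=Ak^{s-2}(s(s-1)+O(\eta))$. It suffices to make $\eta$ small. ∎

If $\zeta=1$, then $\lambda_k=\varphi(x_m(k))$, where
$$\varphi(x)=1+\alpha\frac{(1+L_{\rm o}^2x)^{M_{\rm o}}}{(1+L_{\rm b}^2x)^{M_{\rm b}}}$$
does not depend on $m$, and $x\varphi'(x)/\varphi(x)\to s$ as $x\to\infty$. When $s\ge2$, we enlarge $k_1$ so that $\varphi(x)/x^{3/2}$ is increasing for $x\ge(2k_1/\pi)^2$.

For $s\ge2$, we also fix $K_0=\lfloor\varepsilon_0m\rfloor$, with $\varepsilon_0<\varepsilon$ so small that, for large $m$,
$$\frac{y_k}{k}\ge\frac{2y_{K_0+1}}{K_0+1}\qquad(K_1<k\le K).\tag{7}$$
This is possible because $y_k/k\asymp k^{s-1}$. For large $m$, Lemma 4 and (7) give $\lambda_k<\lambda_{K_0}$ for $k<K_0$, and $\lambda_k>\lambda_{K_0}$ for $k>K_0$. We call the eigenvalues with $k\le K_0$ *low* and the others *high*.

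**Lemma 5.** *There are constants $c_0,c_1\in(0,1/4]$ and $j_0$ such that $\|\tau_\ell1_{\mathcal A}\|_{L^{6/5}}\le C\delta$ in each of the following cases.*

*(a) $1\le\ell\le c_0m$, $\delta=\ell^2/m^{2s}$, and $\mathcal A$ is the sure event.*

*(b) $s\ge2$, $\zeta=1$, $j_0\le j\le c_1m$, $1\le\ell\le N-j$, $\delta=j^{2-2s}$, and $\mathcal A$ is the sure event.*

*(c) $s\ge2$, $j_0\le j\le c_1m$, $1\le\ell<N'$, $\delta=j^{2-2s}$, and $\mathcal A$ is the event that $p_\ell$ has at most $K_0-j$ zeros in $[0,\lambda_{K_0}]$.*

The proof occupies Sections A.2–A.4. We take $c_0$ and $c_1$ small and $j_0$ large, which also forces $m$ to be large.

### A.2 Choice of the interpolation nodes

We first define a spacing $w\asymp\delta^{-1/2}$, integers $I_0\le I$, and target positions $z_i$.

In case (a), set
$$w=y_{K_1}/(\ell+1),\qquad I_0=I=\ell,\qquad i_*=\ell+1,\qquad z_i=iw.$$
If $c_0$ is small, then $w$ is as large as we please and exceeds every gap in Lemma 4.

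In cases (b) and (c), set
$$w=\min_{j<k\le K_1}\frac{y_k}{k-j},$$
and let $J$ be a minimiser and $i_*=J-j$. Taking $k=2j$ gives $w\le Cj^{s-1}$, while $w\ge y_J/J\ge cJ^{s-1}$. Therefore
$$w\asymp j^{s-1},\qquad J\asymp j,\qquad i_*=y_J/w\asymp j.$$
We may thus assume that $w$ is large, $j\ge k_1$, $i_*\ge2$ and $J\le K_0/8$. Set $I_0=K_0-j$, $I=K-j$ and
$$z_i=iw\quad(i\le i_*),\qquad z_i=y_{i+j}\quad(i_*\le i\le I).$$
Minimality gives $y_J-y_{J-1}\le i_*w-(i_*-1)w=w$. By Lemma 4, all gaps between indices $k_1$ and $J$ are then at most $w$.

In all three cases, $z_1=w$ and
$$\frac{z_i}{i}\le\frac{z_{i'}}{i'}\qquad(i\le I_0+1,\ \ i\le i'\le I).\tag{8}$$
This is immediate in case (a), and whenever $i\le i_*$ and $i'+j\le K_1$. For $i_*<i<i'\le K_1-j$, the convex sequence $t\mapsto y_{t+j}-tz_{i'}/i'$ is non-positive at $t=i_*$ and zero at $t=i'$, so it is non-positive at $t=i$. For $i'+j>K_1$, use (7) together with
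$$\frac{z_i}{i}\le\frac{y_{K_0+1}}{K_0+1-j}\le\frac{2y_{K_0+1}}{K_0+1}.$$

Next we define disjoint, deterministic sets of indices $W_i$, which we call windows.

- For $1\le i<i_*$, let $D_i$ consist of the $k\in[k_1,K_1]$ with $iw\le y_k<(i+1)w$. This set is nonempty because the relevant gaps are at most $w$. Let $W_i$ consist of its lowest $\lceil|D_i|/2\rceil$ indices.
- For $i_*\le i\le I$, let $W_i=\{i+j\}$. This range is empty in case (a).
- For $i=-1,-2,-3$, let $W_i$ consist of the $k\in[k_1,K_1]$ with $4^iw\le y_k<2\cdot4^iw$.

For $1\le i<i_*$, the interval defining $D_i$ is covered by $|D_i|+1$ gaps, each at most $C(iw)^{1-1/s}$. Since $|D_i|\ge1$, it follows that
$$|D_i|\ge cw(iw)^{1/s-1}\ge cw^{1/s}/i.\tag{9}$$
Likewise, each of the three auxiliary windows has at least $cw^{1/s}$ elements when $w$ is large. Every window therefore satisfies
$$\sum_{k\in W_i}\mu_k\ge cw^{2+1/s}.\tag{10}$$
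Indeed, $\mu_k\ge ci^2w^2$ on $W_i$, and for $i\ge i_*$ we have $i^2\ge cj^2\ge cw^{1/s}$.

In each window, choose an index $k$ that minimises $|p_\ell(\lambda_k)|$, and call the corresponding value $y_k$ the node $u_i$. Then $u_i\ge z_i\ge iw$ for $1\le i\le I$. Moreover,
$$u_i\le z_{i+1}\quad(1\le i\le I_0),\qquad \frac{u_{i+1}}{u_i}\ge1+\frac ci\quad(1\le i\le I_0,\ i<I).\tag{11}$$
For $i\ge i_*$, the second inequality follows from (8). For $i<i_*$, at least $|D_i|/2$ gaps of size at least $c(iw)^{1-1/s}$ separate $u_i$ from $u_{i+1}$. Hence $u_{i+1}-u_i\ge cw$ by (9), while $u_i\le2iw$.

### A.3 Interpolation weights

Define
$$\Pi_i=\prod_{i'\ne i}\Big|1-\frac{u_i^2}{u_{i'}^2}\Big|,$$
where $i'$ ranges over $\{-3,-2,-1,1,\dots,I\}$. We claim that
$$\Pi_i\ge ci^2\tag{12}$$
for $i\le I_0$ in all cases, and for every $i$ in case (b).

Suppose first that $i<0$. The two other auxiliary nodes each contribute a factor of at least $3/4$. The remaining nodes contribute at least $\prod_{t\ge1}(1-1/(4t^2))=2/\pi$. This proves (12) for $i<0$.

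Now let $1\le i\le I_0$. By (8) and (11),
$$\frac{u_i}{u_{i'}}\le\frac{i+1}{i'}\quad(i'\ge i+2),\qquad\frac{u_i}{u_{i'}}\ge\frac{i}{i'+1}\quad(1\le i'\le i-2).$$
We use the identities
$$\prod_{t>i}\Big(1-\frac{i^2}{t^2}\Big)=\binom{2i}{i}^{-1},\qquad\prod_{t=1}^{i-1}\Big(\frac{i^2}{t^2}-1\Big)=\frac12\binom{2i}{i}.$$
They show that the nodes with $i'\ge1$ and $|i'-i|\ge2$ contribute at least
$$\binom{2i+2}{i+1}^{-1}\frac1{2i^2}\binom{2i}{i}\ge\frac1{8i^2}.$$
Each neighbouring node contributes at least $c/i$, by (11). Each auxiliary node contributes at least $4i^2-1\ge i^2$. Multiplying these bounds proves (12).

It remains to treat $i>I_0$ in case (b). Write $k=i+j>K_0$ and $x_k=x_m(k)$. We have
$$\prod_{1\le k'\le K,\ k'\ne k}\Big|1-\frac{x_k}{x_{k'}}\Big|\ge\frac12.\tag{13}$$
To see this, write each factor as
$$\frac{|\sin(\pi(k'-k)/m)\,\sin(\pi(k'+k)/m)|}{\sin^2(\pi k'/m)}$$
and cancel common sines. The product equals $1/(2\cos(\pi k/m))$ for odd $m$. For even $m$, it equals $1/2$ if $k<K$ and $1$ if $k=K$.

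Since $\varphi(x)/x^{3/2}$ is increasing,
$$|1-\lambda_k/\lambda_{k'}|\ge|1-x_k/x_{k'}|\qquad(k'\ge k_1).$$
If also $k'\le k/4$, then $x_k/x_{k'}>4$, and this inequality holds with an extra factor of 2 on the right. In particular, the chosen nodes with indices below $J$ contribute factors of at least 1 to $\Pi_i$. The factors of (13) with $k'<J$ have product at most $(m^J/J!)^2\le(em/J)^{2J}$. Every index from $J$ to $K$ is a node, so
$$\Pi_i\ge2^{K_0/4-J-1}(em/J)^{-2J}.$$
Since $J\le Cc_1m$, this is at least $\frac12e^{cm}$ when $c_1$ is small. This completes the proof of (12).

### A.4 Completion of the proof of Lemma 5

In cases (a) and (b), the degree of $p_\ell$ is at most $I+1$, so we can interpolate it at the $I+3$ distinct points $u_i^2$. The Lagrange basis polynomials $\Lambda_i$ satisfy
$$|\Lambda_i(0)|=\Pi_i^{-1},\qquad|\Lambda_i'(0)|=|\Lambda_i(0)|\sum_{i'\ne i}u_{i'}^{-2}\le Cw^{-2}|\Lambda_i(0)|.$$
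By (12),
$$\tau_\ell\le Cw^{-2}\Big(1+\sum_ii^{-2}|p_\ell(u_i^2)|\Big).\tag{14}$$

We show that (14) also holds on $\mathcal A$ in case (c). Factor $p_\ell=qr$, with $q(0)=r(0)=1$, where $r$ contains all zeros above $\lambda_{K_0}$ except the smallest. Then $\deg q\le I_0+1$.

By the separation property in Section 2.3, we can assign to each zero of $r$ a distinct high eigenvalue smaller than it. Thus, on $[0,\lambda_{K_0}]$,
$$r(\lambda)\ge F(\lambda):=\prod_{k>K_0}(1-\lambda/\lambda_k)>0,$$
and $|r'(0)|\le\sum_{k>K_0}\lambda_k^{-1}\le Cw^{-2}$.

Interpolate $q$ at the $I_0+3$ points $u_i^2$ with $i\le I_0$. The omitted points are exactly the high eigenvalues, so the basis polynomials now satisfy $|\Lambda_i(0)|=F(u_i^2)/\Pi_i$. Since $F|q|\le|p_\ell|$ at the interpolation points and $\tau_\ell=|q'(0)|+|r'(0)|$, we obtain (14). No separation between the high eigenvalues has been used.

Let $\bar\xi_i$ be the mean of the $\xi_k$ over $W_i$, weighted by $\mu_k$. The choice of nodes and (10) give
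$$p_\ell(u_i^2)^2\le Cw^{-2-1/s}\,\mathcal E(p_\ell)/\bar\xi_i.$$
Define
$$Y=\sum_ii^{-2}\bar\xi_i^{-1/2},\qquad Z=\max_{0\le k\le K}\frac{\xi_0+\dots+\xi_k}{k+1}.$$
A chi-squared variable has a finite moment of order $-9/20$. Subadditivity of $x^{9/10}$ and Jensen's inequality therefore give $\mathbb EY^{9/10}\le C$. Since $\mathbb Ee^{\xi_k/4}\le2$, we have $\mathbb P(Z>x)\le\sum_{k\ge1}(2e^{-x/4})^k$. Each moment of $Z$ is thus bounded uniformly in $m$.

Applying Lemma 2(b) with $\psi_k=1$ and summing over dyadic blocks of indices, we find
$$\mathcal E(p_\ell)\le\sum_k\mu_k\xi_ke^{-\tau_\ell\lambda_k}\le CZ\sum_{b\ge0}2^{(2s+1)b}e^{-c\tau_\ell4^{sb}}\le CZ\tau_\ell^{-1-1/(2s)}.$$
With $T=w^2\tau_\ell$, inequality (14) becomes
$$T\le C\big(1+YZ^{1/2}\,T^{-1/2-1/(4s)}\big).$$
It follows that $T\le C+C(YZ^{1/2})^{2/3}$ on $\mathcal A$. By Hölder's inequality,
$$\mathbb E[T^{6/5}1_{\mathcal A}]\le C+C(\mathbb EY^{9/10})^{8/9}(\mathbb EZ^{18/5})^{1/9}\le C.$$
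Since $w^{-2}\asymp\delta$, Lemma 5 follows. ∎

## Appendix B. Proof of Theorem 1

Write $j=N-\ell$ and $\delta=\delta_\ell$. Note that $N^{-2s}\le\delta\le1$.

**Upper bound.** If $\ell\le c_0m$, then $\delta\asymp\ell^2/m^{2s}$, and we use Lemmas 3 and 5(a). Otherwise, $\delta\asymp j^{2-2s}$. If $s=1$ or $c_1j<j_0+1$, then $\delta\ge c$, and the bound follows from $G_\ell\le1$. In the remaining case, use Lemma 3 and Lemma 5(b), with $\lfloor c_1j\rfloor$ in place of $j$.

**Lower bound.** The derivative $\varphi'(x)$ has the sign of
$$L_{\rm o}^2M_{\rm o}-L_{\rm b}^2M_{\rm b}+sL_{\rm o}^2L_{\rm b}^2x.$$
Under the length-scale condition, $\lambda_k$ is therefore increasing in $k$. The weights $\psi_k=\gamma_k/\mu_k$ are proportional to $f(k)/\lambda_k$, and so are decreasing. Lemma 2(b) and $1-e^{-x}\ge\frac12\min(1,x)$ give
$$G_\ell\ge c\,\mathbb E\sum_k\gamma_k\xi_k\min(1,\tau_\ell\lambda_k).\tag{15}$$

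To bound $\tau_\ell$ from below, we first estimate $\mathcal E(p_\ell)$. Let $D=\min(\ell,j)\asymp\ell j/N$ and $J=j+D\le N$, and define
$$p(\lambda)=\Big(\frac{\sin Dt}{D\sin t}\Big)^2\prod_{k=J}^K\Big(1-\frac\lambda{\lambda_k}\Big),\qquad\lambda=\lambda_{J-1}\sin^2t.$$
This is a polynomial in $\lambda$ of degree $(D-1)+(N-J)=\ell-1$, with $p(0)=1$. Since $D^2/\lambda_{J-1}\asymp\delta$, it satisfies $|p(\lambda_k)|\le\min(1,C/(\delta\lambda_k))$ for all $k$. By (2) and (3),
$$\mathbb E\,\mathcal E(p_\ell)\le\mathbb E\,\mathcal E(p)\le C\delta^{-1-1/(2s)}.\tag{16}$$

Any nonzero combination $X$ of the $\xi_k$ with non-negative coefficients satisfies $\mathbb Ee^{-uX}\le(1+2u\,\mathbb EX)^{-1/2}$ for $u>0$. Taking $u=25/\mathbb EX$ gives
$$\mathbb P(X\le\mathbb EX/50)\le\sqrt{e/51}<1/4.\tag{17}$$

We claim that $\mathbb P(\tau_\ell<\eta\delta)\le1/2$ for a small constant $\eta\in(0,1)$. Put $\Theta=1/(2\eta\delta)$. If $\Theta>\lambda_K$, then $\tau_\ell\ge1/\lambda_K>\eta\delta$, and the claim holds. Otherwise, let
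$$X=\sum_{\lambda_k\le\Theta}\mu_k\xi_k,\qquad\text{so that}\qquad\mathbb EX\ge c\,\Theta^{1+1/(2s)}$$
when $\eta$ is small. On the event $\tau_\ell<\eta\delta$, Lemma 2(a) gives $\mathcal E(p_\ell)\ge X/4$. By (16), (17) and Markov's inequality, this event has probability at most $1/4+C\eta^{1+1/(2s)}$. This proves the claim.

Finally, apply (17) to $X'=\sum_k\gamma_k\xi_k\min(1,\delta\lambda_k)$. With probability at least $1/4$, both $\tau_\ell\ge\eta\delta$ and $X'\ge\mathbb EX'/50$. Equations (15) and (6) now give $G_\ell\ge c\delta^\beta$. ∎

## Appendix C. Proof of Theorem 2

Part (a) follows from Lemmas 3 and 5(a).

For (b), let $\ell_*$ be the least degree of a polynomial satisfying
$$p(0)=1,\qquad\max_k|p(\lambda_k)|\le m^{-s-1}.\tag{18}$$
Then $1\le\ell_*\le N'$. For $\ell\ge\ell_*$, equations (2) and (4) give
$$1-G_\ell\le C\,\mathbb E\,\mathcal E(p_\ell)\le Cm^{-2s-2}\sum_k\mu_k\le C/m.$$
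Together with part (a), this shows that $\ell_*>c_0m$ for large $m$.

Let $\ell=\ell_*-t$. Since $G_0=0$, we may assume $\ell\ge1$. Let $\Omega$ be the event that $m^{-8s}\le\xi_k\le m$ for every $k$. At most two of the $\xi_k$ have one degree of freedom, so $\mathbb P(\Omega^c)\le Cm^{-4s}$. On $\Omega$, the inequality $\mathcal E(p_\ell)\le\mathcal E(1)$ gives $|p_\ell(\lambda_k)|\le m^C$ for all $k$.

Let $1\le j\le K_0$. Suppose that, at some point of $\Omega$, the polynomial $p_\ell$ has $b>K_0-j$ zeros $\theta_1<\dots<\theta_b$ in $[0,\lambda_{K_0}]$. We modify it in three steps, keeping its value at zero equal to 1.

1. Move each $\theta_i$ with $i<b$ to an eigenvalue in $(\theta_i,\theta_{i+1})$, and move $\theta_b$ to $\lambda_{K_0}$. These are distinct low eigenvalues. No zero moves to the left, so the modulus of the polynomial does not increase at any high eigenvalue.

2. Multiply by $1-\lambda/\lambda_k$ for each of the remaining $K_0+1-b\le j$ low indices. The result vanishes at all low eigenvalues, and has modulus at most $m^{Cj}$ at the high ones.

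3. All high eigenvalues are $\asymp m^{2s}$, so $0\le1-\lambda/\max_k\lambda_k\le1-c$ on them. Multiplying by at most $Cj\log m$ such factors gives a polynomial satisfying (18).

It follows that $t=\ell_*-\ell\le C_1j\log m$ for a constant $C_1$.

Now choose $j=\lfloor t/(2C_1\log m)\rfloor$. If $j<j_0$, the asserted bound follows from $G_\ell\le1$. Otherwise, $j_0\le j\le\min(c_1m,K_0)$ for large $m$, and $t\le C_1j\log m$ is impossible. Hence $\Omega$ is contained in the event $\mathcal A$ of Lemma 5(c). Lemma 3 gives
$$G_\ell\le Cj^{-(2s-2)\beta}+Cm^{-2s}\le C\Big(\frac{\log m}{t}\Big)^{(2s-2)\beta}.\qquad∎$$

## Appendix D. Proof of Theorem 3

**(a)** For $s\le0$, equation (2) gives $1\le\lambda_k\le C$. The Chebyshev bound for CG yields $\mathcal E(p_\ell)\le4\omega^\ell\mathcal E(1)$ for a constant $\omega<1$. By (2) and (4),
$$1-G_\ell\le C\omega^\ell\sum_k\mu_k.$$
This sum is $O(1)$ if $s<0$ and $O(m)$ if $s=0$.

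**(b)** The hypothesis implies $L_{\rm o}<L_{\rm b}$. For fixed $k$, equation (1) gives
$$\mu_k\to\alpha\Big(\frac{1+L_{\rm o}^2k^2}{1+L_{\rm b}^2k^2}\Big)^M\le\alpha,$$
with equality at $k=0$. If $k\to\infty$ and $k/m\to t\in[0,1/2]$, then $\mu_k\to\alpha_\infty g(t)$, where
$$g(t)=\sum_{r=0}^{\zeta-1}\left(\frac{\sin^2\pi t}{\zeta^2\sin^2(\pi(t+r)/\zeta)}\right)^M,\qquad g(0)=1.$$
For $t>0$, the $\zeta$ fractions are positive and sum to one, by the multiplication formula for $\csc^2$. Since $M\ge2$ and $\zeta\ge2$, the function $g$ is continuous, with $0<g(t)<1$ for $t>0$. Thus $\lambda_{\max}(\mathbf S)\to1+\alpha$. As $n>m$, we have $\lambda_{\min}(\mathbf S)=1$, which proves the statement about $\kappa(\mathbf S)$.

For each fixed $i\ge0$, the variable $m^{-1}\sum_k\mu_k\xi_k\lambda_k^i$ has variance $O(1/m)$. It therefore converges in probability to
$$2\int_0^{1/2}\alpha_\infty g(t)\,[1+\alpha_\infty g(t)]^i\,dt.$$
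These limits are the moments of a positive measure with infinite support in $[1,1+\alpha_\infty]$.

The coefficients of $p_\ell$ solve a linear system formed from finitely many moments, and the limiting system is nonsingular. Hence $p_\ell$ converges in probability to an orthogonal polynomial $p_\ell^\infty$, with $p_\ell^\infty(0)=1$ and $\ell$ zeros in $[1,1+\alpha_\infty]$. Consequently,
$$|p_\ell^\infty(1+\alpha)|\ge\Big(\frac{1+\alpha}{1+\alpha_\infty}-1\Big)^\ell=\Big(\frac{\alpha-\alpha_\infty}{1+\alpha_\infty}\Big)^\ell.$$

Now retain only the term $k=0$ in (4). We have $\lambda_0\to1+\alpha$ and $\gamma_0\ge c$, and $\xi_0$ is a $\chi_1^2$ variable for every $m$. Fatou's lemma for convergence in distribution gives
$$\liminf_{m\to\infty}(\sigma_{\rm a}^{(\ell)})^2\ge c\,p_\ell^\infty(1+\alpha)^2.$$
Since $(\sigma_{\rm a}^{(0)})^2=n^{-1}\operatorname{Tr}\mathbf B\le C$, the result follows. ∎
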